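# Distributed optimization with Gaussian measurement noise: a square-root law, up to a logarithm, on dense directed graphs

Claude

*Autonomous unpublished manuscript*

Dear editor,

A basic task for a network of $N$ agents is to steer every local state $x_i\in\mathbb R^n$ to

$$x^\star=\arg\min_{x\in\mathbb R^n}f(x),\qquad f=\sum_{i=1}^Nf_i,\tag{1}$$

where only agent $i$ knows $f_i$.

The Lagrangian dynamics of [1] solve (1) by exchanging both states and multipliers. The algorithm of [2] exchanges states alone, and Li and Ding [3] extended this design to unbalanced digraphs and ran it on wireless hardware. In [2, 3] the multipliers are kept correct by a conservation law, which measurement noise destroys. For noisy links, diminishing gains give a mean-square error $O(t^{-1/2})$ [4], and an error close to $O(t^{-1/3})$ is obtained in [5] when the left eigenvector must also be learned. The asymptotic normality results of [6] again require multipliers to be transmitted.

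These studies analyze particular algorithms. They leave open how accurate any algorithm can be when agents see only each other's noisy states, and how this depends on the network. As in Witsenhausen's problem [7, 8], the state is then both the decision and the only signal. Two answers seem plausible. An agent with $d$ observers is measured $d$ times, which suggests a gain of a factor $d$. But each observer sees only one noisy copy, which suggests no gain at all.

We show that the best possible gain is $\sqrt d$, up to a factor $\sqrt{\ln d}$. Suppose that the arcs carry independent white Gaussian noise of intensity $\sigma^2$, and that the costs are strongly convex with Lipschitz gradients and Hessians. Let $R(T)$ be the worst-case expected squared error, summed over the agents and integrated up to time $T$.

- If all out-degrees are at most $d$, every algorithm has $\liminf R(T)/\ln T\ge\sigma^2nN/(8+8\sqrt d)$.
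- On every strongly connected digraph, a coefficient $O(\sigma^2nN)$ is attainable.
- If any two agents are joined by at least $\delta N$ directed paths of length two, a coefficient $O_\delta(\sigma^2n\sqrt{N\ln N})$ is attainable.

These coefficients do not involve the convexity constants or the imbalance of the graph. The upper bounds use a known graph, known bounds on the costs and a common clock.

The algorithm builds on cooperative relaying [9], geometric feedback refinement [10], codes that commute with addition [11] and quantized gradient increments [12]. A $\sqrt N$ power gain appears in [9] for a different task, the relaying of messages whose signals superpose at the receiver. The lower bound carries the reverse hypercontractivity method of Liu and Özgür [13] from a single relay to an interactive network, using a direct-sum argument in the manner of [14]. The related noisy broadcast problem [15, 16] counts transmissions of fixed strength, so a cost below $N$ cannot occur there.

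***Methodology.*** Let $\mathcal G$ be a digraph without loops on $N\ge2$ agents, with largest out-degree $d$. An arc $j\to i$ gives agent $i$ the observation

$$\mathrm dy_{ij}=x_j\,\mathrm dt+\sigma\,\mathrm dW_{ij},\qquad y_{ij}(0)=0,\tag{2}$$

where $\sigma>0$ and the $W_{ij}$ are independent standard Brownian motions in $\mathbb R^n$. Since agent $i$ knows $x_i$, measuring $x_j-x_i$ is equivalent.

An *algorithm* is a family of progressively measurable rules $x_i(t)=\Phi_i(t,f_i,y_i)$, with $y_i=(y_{ij})_{j\to i}$, for which (2) has a weak solution. The rules may use $\mathcal G$, $\sigma$, unlimited memory and a shared random seed.

**Assumption 1.** For a known $K\ge1$, each $f_i$ is twice differentiable, $K^{-1}I\preceq\nabla^2f_i\preceq KI$, the Hessian is $K$-Lipschitz, and $\|\nabla f_i(0)\|\le K$.

**Assumption 2.** $\mathcal G$ is strongly connected.

Assumption 1 gives $\|x^\star\|\le K^2$. Taking the supremum over all such costs, we define the regret

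$$R(T)=\sup_{f_1,\dots,f_N}\mathbb E\int_0^T\sum_{i=1}^N\|x_i(t)-x^\star\|^2\,\mathrm dt .$$

For $0<\delta\le1$, call a set of $m$ agents *$\delta$-dense* if any two distinct members $j,k$ are joined by at least $\delta m$ paths $j\to i\to k$ inside the set. Fix a partition of the agents into $\delta$-dense *clusters* of sizes $N_1,N_2,\dots$, and put

$$\Gamma=\sum_a\sqrt{N_a\ln(2N_a)} .$$

The partition into single agents is always admissible, with $\delta=1$ and $\Gamma\le N$. Choose one agent in each cluster as its root. Below, $C$ denotes constants that depend only on $\delta$, while constants in $O(\cdot)$ may also depend on $N$, $n$ and $K$.

The algorithm divides time into epochs. On an epoch $\mathcal I$ it has the form

$$x_i(t)=z_i+\sigma\sum_sa_{i,s}\psi_s(t).\tag{3}$$

The baseline $z_i$ is constant on $\mathcal I$. The pulses $\psi_s$ are fixed smooth $\mathbb R^n$-valued functions, supported on consecutive disjoint slots, with zero integral and unit $L^2$ norm. An observer $i$ of agent $j$ computes $\sigma^{-1}\int\psi_s^{\mathrm T}\mathrm dy_{ij}$, which equals $a_{j,s}$ plus an independent standard Gaussian variable. We say that $j$ *sends* $a_{j,s}$ with *energy* $a_{j,s}^2$. Moreover,

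$$\int_{\mathcal I}\|x_i-x^\star\|^2\mathrm dt=|\mathcal I|\,\|z_i-x^\star\|^2+\sigma^2\sum_sa_{i,s}^2 .\tag{4}$$

The first lemma lets a cluster add up signals that are too weak for any one observer.

**Lemma 1.** In a cluster of $m\ge2$ agents, let $g\ge1$ given members hold numbers $c_j\in[-\frac12,\frac12]$. There is a linear procedure that gives the root an estimate of $\sum_jc_j$ whose error is Gaussian with mean square at most $1/2000$. Its expected energy is at most $C(g^2/m+\ln m)$.

*Proof.* We use only arcs inside the cluster. Density forces $m\ge3$ and out-degrees $d_j\in[\delta m,m]$. Define the column-stochastic matrix $P$ by $P_{ij}=1/d_j$ if $j\to i$, and $P_{ij}=0$ otherwise.

The entries of $P$ are at most $1/(\delta m)$. The off-diagonal entries of $P^2$ are at least $\delta/m$, so all entries of $P^4$ are at least $\delta^2/(3m)$. Hence the probability vector $\pi=P\pi$ satisfies $\delta^2/(3m)\le\pi_i\le1/(\delta m)$. Also, $P^4$ contracts zero-sum vectors in $\ell^1$ by the factor $1-\delta^2/3$, which gives

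$$\big|(P^{4s+1}-\pi\mathbf 1^{\mathrm T})_{ij}\big|\le\frac{2(1-\delta^2/3)^s}{\delta m}.$$

Let $o$ be the root and $J=I-e_oe_o^{\mathrm T}/\pi_o$. Then $\|Jv\|_1\le Cm\|v\|_\infty$, and $(\pi\mathbf 1^{\mathrm T}J)^2=0$ because $\mathbf 1^{\mathrm T}J\pi=0$. We can therefore fix $r$, depending only on $\delta$, such that $Q=P^rJ$ satisfies $\|Q\|_\infty\le C$ and $\|Q^2\|_\infty\le1/16$. Thus $\|Q^t\|_\infty\le C4^{-t}$.

Let $v$ be a vector supported on $p$ given agents. In a *hop at level $\lambda$*, each of them sends $av_j$, where $a=\lambda\sqrt{p/m}$. Each receiver divides what it obtains from sender $j$ by $ad_j$ and adds the results. The cluster then holds $Pv$ plus independent centered Gaussian entries of variance at most $1/(\delta^2\lambda^2m)$. The energy used is $\lambda^2p\|v\|^2/m$.

Begin with a hop of the $g$ numbers $c_j$ at a level $\lambda_0\ge1$. It costs at most $\lambda_0^2g^2/m$ and produces a vector $v_0$. Stage $t=0,\dots,\tau-1$ uses the level $\lambda_t=2^t\lambda_0$ and has three steps.

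1. The root adds $u_t=(v_t)_o/\pi_o$ to its estimate, which starts at zero.
2. The cluster makes one hop of $v_t$ with $p=m$ and one hop of $-u_te_o$ with $p=1$, and adds the results.
3. It makes $r-1$ further hops with $p=m$ to obtain $v_{t+1}$.

Write $\|v\|_*=\max_i(\mathbb Ev_i^2)^{1/2}$. Then $v_{t+1}=Qv_t+\xi_t$ with $\|\xi_t\|_*\le C/(\lambda_t\sqrt m)$, and $\|v_0\|_*\le Cg/m+C/(\lambda_0\sqrt m)$. Minkowski's inequality yields

$$\|v_t\|_*\le C\Big(\frac{4^{-t}g}{m}+\frac1{\lambda_t\sqrt m}\Big).$$

The intermediate vectors of stage $t$ obey the same bound, since $\|P\|_\infty,\|PJ\|_\infty\le C$. Also $\mathbb Eu_t^2\le Cm^2\|v_t\|_*^2$. So stage $t$ has expected energy at most $C(\lambda_0^24^{-t}g^2/m+1)$.

Since $P$ preserves sums, $\sum_tu_t+\mathbf 1^{\mathrm T}v_\tau-\sum_jc_j$ is the sum of all hop noises. Its variance is at most $C/\lambda_0^2$. The $L^2$ norm of $\mathbf 1^{\mathrm T}v_\tau$ is at most $Cm2^{-\tau}$. Taking $\lambda_0=C$ and $\tau=\lceil C\ln m\rceil$, with $C$ large enough, proves the lemma. ∎

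**Lemma 2.** Let Assumption 2 hold, and let $M\subset\mathbb Z^q$ be a known set with $|M|\le\mathrm e^L$, where $L\ge1$. Suppose that agent $j$ holds $h_j\in\mathbb Z^q$ and that all subset sums of the $h_j$ lie in $M$. There is a procedure with a fixed schedule after which all agents know $\sum_jh_j$, except with probability $O(\mathrm e^{-L})$. Its expected energy is at most $C\Gamma L$, even for inputs that violate the hypothesis.

*Proof.* Put $L'=\lceil40L\rceil$, and draw a homomorphism $\alpha:\mathbb Z^q\to(\mathbb R/\mathbb Z)^{L'}$ uniformly at random. For $h\ne0$ the point $\alpha(h)$ is uniform on the torus. By Hoeffding's inequality, its squared distance from zero is below $L'/24$ with probability at most $\mathrm e^{-L'/18}<\mathrm e^{-2L}$. We can thus fix $\alpha$ so that distinct elements of $M$ have images at squared distance at least $L'/24$. We represent images in $[-\frac12,\frac12)^{L'}$.

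Suppose that $\alpha(h)$, $h\in M$, is observed modulo one with independent Gaussian errors of mean square at most $1/2000$. By the $\chi^2$ tail bound, with probability at least $1-\mathrm e^{-L'}$ the error has norm at most

$$(1+\sqrt{10})\sqrt{L'/2000}<\tfrac12\sqrt{L'/24}.$$

Nearest-point decoding then recovers $h$. In particular, an agent can pass an element of $M$ to its observers with energy $CL$ by sending $\sqrt{2000}\,\alpha(h)$.

Split each cluster of size $m\ge2$ into $\lceil m/g\rceil$ groups of size at most $g=\lceil\sqrt{m\ln2m}\,\rceil$. Apply Lemma 1 to each group and each coordinate of the vectors $\alpha(h_j)$. Since $\alpha$ is additive, the root can decode the sum of the $h_j$ over each group. The cluster spends at most

$$CL\lceil m/g\rceil\ln2m\le CL\sqrt{m\ln 2m}.$$

The digraph of clusters is strongly connected, and each of its arcs gives a path of at most five arcs between roots. The roots add their sums along an in-tree and return the total along an out-tree. This costs $CL$ per cluster.

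Finally, each root passes the total to its observers in the cluster. Every other member observes at least a fraction $\delta$ of these observers. A random choice therefore shows that some $\lceil\delta^{-1}\ln m\rceil+1$ of them reach all other members. They repeat the total at a cost of $CL\ln 2m$.

The energies add up to at most $C\Gamma L$. These bounds use only that the codewords are bounded. There are at most $CN$ decodings, so a union bound completes the proof. ∎

**Theorem 1.** Under Assumptions 1 and 2, for every partition into $\delta$-dense clusters there is an algorithm of the form (3) such that

$$R(T)\le C\sigma^2n\Gamma\ln T+O(1)\qquad\text{for all }T\ge1,$$

where $C$ depends only on $\delta$.

*Proof.* Let $b$ be a sufficiently large integer and $\varepsilon=\mathrm e^{-b}$. An *attempt* has three parts, in which all sums are computed by Lemma 2. We first describe it in the absence of decoding errors. If an error leaves a quantity undefined, the agent uses zero.

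(i) Starting from zero, take a fixed number of gradient steps on $f$ to enter the region of quadratic convergence of Newton's method. Then take $O(\ln b)$ Newton steps. Local gradients and Hessians are rounded to multiples of $\varepsilon^3$ before summation, so we may use $b\le L=O(b)$. A Newton step turns an error $e$ into $O(e^2+\varepsilon^3)$. With one more Hessian sum, all agents obtain a point $\omega_1$ and a matrix $H$ satisfying

$$\|\omega_1-x^\star\|\le\varepsilon^2,\qquad\|H-\nabla^2f(x^\star)\|=O(\varepsilon^2).$$

(ii) Put $g_{i,0}=0$. For $r=1,\dots,b$, set

$$g_{i,r}=g_{i,r-1}+\varepsilon^{r+3}h_{i,r},\qquad \omega_{r+1}=\omega_r-H^{-1}\sum_ig_{i,r},$$

where $h_{i,r}\in\mathbb Z^n$ is chosen so that $\|g_{i,r}-\nabla f_i(\omega_r)\|_\infty\le\varepsilon^{r+3}$. Only $\sum_ih_{i,r}$ must be communicated. If $\|\omega_r-x^\star\|\le\varepsilon^{r+1}$, then

$$\|\omega_{r+1}-x^\star\|\le O(\varepsilon^2)\|\omega_r-x^\star\|+O(\varepsilon^{r+3})\le\varepsilon^{r+2}.$$

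By induction this holds for all $r$. Hence $\|h_{i,r}\|=O(\varepsilon^{-4})$, and $L=5nb$ suffices for each sum.

(iii) The result is now tested. Agent 1 projects $\omega_{b+1}$ onto the ball of radius $K^2$ and rounds it to a point $z\in\varepsilon^{b+1}\mathbb Z^n$. It distributes $z$ by Lemma 2, the other agents contributing zero. The agents then sum their gradients at $z$, rounded to the same grid, and *accept* $z$ if the sum has norm at most $\varepsilon^b/(2K)$. Whatever happened in (i) and (ii), $L=2nb^2$ suffices for both sums.

An attempt without errors is accepted, because the tested sum is $O(\varepsilon^{b+1})$. Whenever the test itself has no error, all agents decide alike, and acceptance implies $\|z-x^\star\|\le\varepsilon^b$ by strong convexity. Parts (i) and (ii) contain an error with probability $O(b\mathrm e^{-b})$, and the test does so with probability $O(\mathrm e^{-2b^2})$. The expected energy of an attempt is at most

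$$C\Gamma\big(9nb^2+O(b\ln b)\big)\le C\Gamma nb^2 .$$

Schedule $3b$ attempts. An agent that accepts stays silent in the remaining ones. Its output is the accepted point projected onto the ball of radius $K^2$, or zero if it never accepts. Since $(O(b\mathrm e^{-b}))^{3b}\le\mathrm e^{-2b^2}$, every output has mean-square error $O(b\mathrm e^{-2b^2})$.

Until the first acceptance or erroneous test, the expected number of attempts is at most two. After an erroneous test the agents may disagree on whether to continue. Even then, each value sent is a linear combination, with bounded coefficients, of $O(1)$ codeword coordinates and noise samples. The remaining conditional expected energy is thus $O(b^3)$, and this case has probability $O(b\mathrm e^{-2b^2})$. So the whole schedule has expected energy at most $C\Gamma nb^2$.

Let $T_k=\exp(4^k)$. In the epoch $[T_k,T_{k+1})$, run the schedule with $b=2^{k+2}$ and use its outputs as the next baselines. Until $b$ is large enough, the agents rest at zero. The next epoch is shorter than $T_{k+2}=\mathrm e^{b^2}$, so the baselines contribute $\sum_kO(b\mathrm e^{-b^2})=O(1)$ to (4). For $T\in[T_k,T_{k+1})$, the pulses contribute at most $C\sigma^2n\Gamma\sum_{l\le k}4^{l+2}\le C\sigma^2n\Gamma\ln T$. ∎

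Replacing each jump of the baseline by a ramp of unit duration adds $O(1)$ to the regret. The trajectories can then be followed by single integrators.

We turn to the lower bound. Let $\varphi_a$ be the density of $\mathcal N(0,aI)$ in the relevant dimension, and let $w,w'$ be independent standard Gaussian vectors. Relative entropy $D$ and mutual information $I$ are measured in nats. We use the following case of Borell's reverse hypercontractive inequality [17, 18]. For bounded measurable $G>0$ and $0<p<1$,

$$\mathbb E_w\ln\mathbb E_{w'}G\big(\sqrt{1-p}\,w+\sqrt p\,w'\big)\ge\frac1p\ln\mathbb E\,G(w)^p.\tag{5}$$

**Lemma 3.** Let $F>0$ be bounded and measurable, let $\beta>1$, and let $\nu$ have density proportional to $F(y)\varphi_1(y-u)$. Then

$$\mathbb E\ln\frac{(F*\varphi_1)(u)}{(F*\varphi_{1-1/\beta})(u+w/\sqrt\beta)}\le\frac{D(\nu\,\|\,\mathcal N(u,I))}{\beta-1}.$$

*Proof.* Take $p=1-1/\beta$ and $G(w)=F(u+w)/(F*\varphi_1)(u)$, so that $\mathbb EG=1$. By (5), the left side is at most $-p^{-1}\ln\mathbb E[G\cdot G^{p-1}]$. Jensen's inequality under the weight $G$ bounds this by $\frac{1-p}{p}\mathbb E[G\ln G]$, which is the right side. ∎

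A *sampled algorithm* has finitely many steps $s$. Agent $j$ holds a random datum $\theta_j$ and emits $u_j^s\in\mathbb R^n$, a bounded measurable function of $\theta_j$ and its earlier observations. Each observer $i$ receives $y_{ij}^s=u_j^s+w_{ij}^s$, where the noises are independent standard Gaussian vectors, independent of $\theta$. Symbols without $s$ denote the stack over all steps.

**Lemma 4.** For a sampled algorithm and any function $u^\star$ of $\theta$, put $\mathcal E=\sum_j\mathbb E\|u_j-u^\star\|^2$. Then, with indices modulo $N$ and $\theta_{-j}=(\theta_l)_{l\ne j}$,

$$\sum_{j=1}^NI(\theta_j;y_{j+1}\mid\theta_{-j})\le4(1+\sqrt d)\,\mathcal E .$$

*Proof.* The idea is that observers can pool their knowledge of agent $j$ only by revealing their measurement noise, and the total noise that they can reveal is limited.

*Step 1: the total noise revealed.* Write $w_{ij}=\eta_{ij}+\zeta_{ij}$ with independent $\mathcal N(0,I/2)$ summands, and put $\tilde y_{ij}=u_j+\eta_{ij}$. As with $y_i$, a single index $i$ collects the arcs entering $i$. Define

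$$\ell_i(y_i)=\prod_{l:\,i\to l}\varphi_{1/2}\big(\tilde y_{li}-u_i(\theta_i,y_i)\big).$$

By causality, the density of $(\tilde y,\zeta)$ given $\theta$ is

$$\prod_i\ell_i(\tilde y_i+\zeta_i)\,\varphi_{1/2}(\zeta_i).\tag{6}$$

Compare the law of $\tilde y$ given $(\theta,\zeta)$ with the law under which the $\tilde y_{ij}$ are independent $\mathcal N(u^\star,I/2)$ vectors. The chain rule over the steps gives $I(\zeta;\tilde y\mid\theta)\le\sum_{j\to i}\mathbb E\|u_j-u^\star\|^2\le d\mathcal E$, where the sum is over all arcs. The $\zeta_{ij}$ are independent given $\theta$, so

$$\sum_{j\to i}I(\zeta_{ij};\tilde y\mid\theta)\le d\,\mathcal E.\tag{7}$$

*Step 2: removing one agent.* Fix $j$, and put $k=j+1$ and $\beta=1+\sqrt d$. If $i\ne j$ does not observe $j$, introduce an observation $y_{ij}=u_j+w_{ij}$ that agent $i$ ignores. Let $Z=u_j+w/\sqrt\beta$ be a further independent measurement that no agent sees. Set

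$$S=(\tilde y_{il})_{l\to i,\ l\ne j},\qquad V=(S,y_{kj},Z),\qquad\zeta_k'=(\zeta_{kl})_{l\ne j},\qquad U=(\theta,\zeta_j,\zeta_k').$$

For $i\ne j,k$, let $F_i(y)$ be the Gaussian average of $\ell_i$ over $(\zeta_{il})_{l\ne j}$ when $y_{ij}=y$ and $y_{il}=\tilde y_{il}+\zeta_{il}$ for $l\ne j$. The function $F_i$ is determined by $(\theta_i,S)$. The signal $u_j$ is determined by $(U,S)$. The quantities $y_k$, $u_k$ and $\ell_k$ are determined by $(\theta_k,\zeta_k',V)$.

Given $U$, the joint density of $V$ and $(y_{ij})_{i\ne j,k}$ is therefore

$$\ell_k\,\varphi_1(y_{kj}-u_j)\,\varphi_{1/\beta}(Z-u_j)\prod_{i\ne j,k}F_i(y_{ij})\,\varphi_1(y_{ij}-u_j).\tag{8}$$

Integrating out these $y_{ij}$, we find that $V$ has conditional density

$$\mathsf p=\ell_k\,\varphi_1(y_{kj}-u_j)\,\varphi_{1/\beta}(Z-u_j)\prod_{i\ne j,k}(F_i*\varphi_1)(u_j).$$

Consider now a second network, in which the signal of agent $j$ is not used. At each step, $y_{kj}$ and $Z$ are generated from $u_k$ in place of $u_j$. Each agent $i\ne j,k$ receives, as $y_{ij}$, the value $Z$ plus independent Gaussian noise of variance $1-1/\beta$. This network is causal, and in it $V$ has the probability density

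$$\mathsf q=\ell_k\,\varphi_1(y_{kj}-u_k)\,\varphi_{1/\beta}(Z-u_k)\prod_{i\ne j,k}(F_i*\varphi_{1-1/\beta})(Z).$$

This density depends on $U$ only through $(\theta_{-j},\zeta_k')$. Hence, in the original network,

$$I(\theta_j;y_k\mid\theta_{-j})\le I(\theta_j,\zeta_j;V\mid\theta_{-j},\zeta_k')\le\mathbb E\ln(\mathsf p/\mathsf q).$$

The logarithms of all factors are integrable because the signals are bounded. The two Gaussian factors contribute $\frac{\beta+1}2\mathbb E\|u_j-u_k\|^2$, since the noise at each step is independent of the signals at that step. Given $(U,S,y_{kj})$, the vector $Z$ has law $\mathcal N(u_j,I/\beta)$, so Lemma 3 applies to each remaining factor. If $i$ does not observe $j$, then $F_i$ is constant and contributes nothing. Thus

$$I(\theta_j;y_k\mid\theta_{-j})\le\frac{\beta+1}2\mathbb E\|u_j-u_k\|^2+\frac1{\beta-1}\sum_{i\ne k:\ j\to i}\mathbb ED_i,\tag{9}$$

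where $D_i=D(\nu_i\|\mathcal N(u_j,I))$ and $\nu_i$ has density proportional to $F_i(y)\varphi_1(y-u_j)$. By (8), $\nu_i$ is the law of $y_{ij}$ given $(U,V)$.

*Step 3: bounding $D_i$.* The difference $\eta_{ij}-\zeta_{ij}$ is independent of $(U,V,y_{ij})$. So, given $(U,V)$, the pair $(\eta_{ij},\zeta_{ij})$ has density proportional to

$$F_i(u_j+\eta+\zeta)\,\varphi_{1/2}(\eta)\,\varphi_{1/2}(\zeta).$$

Its relative entropy from its Gaussian prior is $D_i$. The two marginals have equal relative entropies by symmetry, and these add up to at most $D_i$ because the prior is a product. By the chain rule, the mean relative entropy of $\zeta_{ij}$ given $\eta_{ij}$ is then at least $D_i/2$.

This conditional law has density proportional to $F_i(\tilde y_{ij}+\zeta)\varphi_{1/2}(\zeta)$. By (6), it is exactly the law of $\zeta_{ij}$ given $(\theta,\tilde y)$. Therefore

$$\mathbb ED_i\le2I(\zeta_{ij};\tilde y\mid\theta).$$

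Insert this into (9) and sum over $j$. By (7) and $\sum_j\mathbb E\|u_j-u_{j+1}\|^2\le4\mathcal E$, the total is at most

$$\Big(2(\beta+1)+\frac{2d}{\beta-1}\Big)\mathcal E=4(1+\sqrt d)\,\mathcal E.\qquad∎$$

**Theorem 2.** Under Assumptions 1 and 2, every algorithm satisfies

$$\liminf_{T\to\infty}\frac{R(T)}{\ln T}\ge\frac{\sigma^2nN}{8(1+\sqrt d)}.$$

This holds even if the costs are restricted to $f_i(x)=\frac12\|x-\theta_i\|^2$ with $\|\theta_i\|\le1$.

*Proof.* Draw the $\theta_i$ independently and uniformly from the unit ball, so that $x^\star=N^{-1}\sum_i\theta_i$. Fix $T$, and let $\bar R\le R(T)$ be the mean loss, which we may assume finite. We claim that

$$\bar R\ge\frac{\sigma^2nN}{8(1+\sqrt d)}\ln\frac{\kappa_nT}{N^2\bar R},\tag{10}$$

where $\kappa_n>0$ depends only on $n$. Fixing a value of the seed with no larger mean loss, we may take the algorithm to be deterministic.

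Suppose first that the states are bounded, constant on the intervals of a mesh of width $h$, and depend on the observations only through earlier mesh increments. Multiplying states by $\sqrt h/\sigma$ and dividing increments by $\sigma\sqrt h$ gives a sampled algorithm with $\mathcal E=\bar R/\sigma^2$.

The time average of $x_{j+1}$ is a function of $(\theta_{j+1},y_{j+1})$. It estimates $x^\star$ with mean-square error at most $\bar R/T$. Given $\theta_{-j}$, the point $x^\star$ is uniform on a ball of radius $1/N$. Since Gaussian vectors maximize entropy for a given second moment,

$$I(\theta_j;y_{j+1}\mid\theta_{-j})\ge\frac n2\ln\frac{\kappa_nT}{N^2\bar R}.$$

Lemma 4 now gives (10).

For a general algorithm, set $\Phi_i$ to zero once $\int_0^t\|\Phi_i\|^2$ reaches a level $A$. By Girsanov's theorem, the modified loop has a unique law, which agrees with the original law until some agent reaches this level. Its mean loss is at most

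$$\bar R+2N(A+T)\,\mathbb P\Big(\max_i\int_0^T\|x_i\|^2\mathrm dt\ge A\Big),$$

where the probability refers to the original loop. This tends to $\bar R$ as $A\to\infty$, because the integrals have finite means.

For fixed $A$, use the reference measure under which $y/\sigma$ is a Brownian motion independent of $\theta$. The modified rules can be approximated in $L^2(\mathrm dt)$, in probability, by local rules of the mesh type above with $\int_0^T\|\Phi_i\|^2\le A+1$. The Girsanov densities then converge in probability, and hence in $L^1$, since all have mean one. The losses are uniformly bounded and converge in probability, so the mean losses converge. Inequality (10) is preserved under limits and under increasing $\bar R$. It therefore holds for every algorithm, and also with $R(T)$ in place of $\bar R$.

Along any sequence on which $R(T)/\ln T$ is bounded, the logarithm in (10) is at least $(1-o(1))\ln T$. The theorem follows. ∎

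To combine the two theorems, define the optimal coefficient

$$c(\mathcal G)=\inf_{\text{algorithms}}\ \limsup_{T\to\infty}\frac{R(T)}{\sigma^2n\ln T}.$$

**Corollary 1.** Let Assumptions 1 and 2 hold. There are an absolute constant $C_0$ and a constant $C_\delta$, depending only on $\delta$, with the following properties.

(a) Every $\mathcal G$ satisfies $N/(16\sqrt d)\le c(\mathcal G)\le C_0N$.

(b) If the set of all agents is $\delta$-dense, then $\sqrt N/16\le c(\mathcal G)\le C_\delta\sqrt{N\ln2N}$.

(c) For $3\le d\le N$, the least value of $c(\mathcal G)$ over strongly connected digraphs with $N$ agents and out-degrees at most $d$ lies between $N/(16\sqrt d)$ and $C_0N\sqrt{\ln(2d)/d}$.

*Proof.* The lower bounds follow from Theorem 2. For (a) and (b), apply Theorem 1 with single agents and with one cluster, respectively. For (c), form $\lceil N/d\rceil$ complete digraphs, all of size $d$ except possibly one smaller. If there are several, join them in a directed ring by single arcs. A complete digraph on at least three agents is $\frac13$-dense, and a smaller one can be split into single agents. Hence $\Gamma\le3N\sqrt{\ln(2d)/d}$. ∎

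***Example validation.*** We illustrate the bounds analytically on two families of unbalanced graphs.

First take the arcs $j\to j+1$, $j\to j+2$ and $j\to j-1$ on $\{1,\dots,N\}$, whenever both ends exist. Let $\xi$ be the positive left null vector of the Laplacian, which supplies the weights in [3]. Giving each arc $j\to i$ the weight $\xi_i$ balances the graph. Balance across the cut $\{1,\dots,j\}$ yields $\xi_j\ge2\xi_{j+1}$ for $2\le j<N$, so $\xi_2/\xi_N\ge2^{N-2}$. Despite this exponential imbalance, Theorems 1 and 2 give $N/22\le c(\mathcal G)\le C_0N$. This is the same order as on a balanced expander of bounded degree.

Next take any digraph whose in-degrees and out-degrees are all at least $2N/3$. It is $\frac13$-dense, so $c(\mathcal G)=N^{1/2+o(1)}$. If the neighbors of an agent rested exactly at $x^\star$, that agent could reach a mean-square error of order $\sigma^2n/(Nt)$ by averaging its measurements. Theorem 2 shows that the network cannot reach this accuracy while solving (1), since every algorithm has

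$$\limsup_{t\to\infty}\ t\sup_{f_1,\dots,f_N}\frac1N\sum_i\mathbb E\|x_i(t)-x^\star\|^2\ge\frac{\sigma^2n}{16\sqrt N}.$$

***Conclusion.*** We have bounded the best accuracy of distributed optimization when agents observe only their neighbors' states in independent Gaussian noise. For the costs of Assumption 1, the optimal regret as $T\to\infty$ is of order $\sigma^2nN\ln T$ on every strongly connected digraph of bounded out-degree. On $\delta$-dense digraphs with fixed $\delta$, the factor $N$ falls to between $\sqrt N$ and $\sqrt{N\ln N}$. Curvature and imbalance do not enter these orders. We have not closed the remaining factor $\sqrt{\ln N}$ or determined $c(\mathcal G)$ for every digraph. The upper bound is not established for an unknown graph or for costs with only Lipschitz gradients.
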